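# The price of an unknown suitability region in zero-inflated proportion data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the efficiency bound for the regression coefficient in the hybrid model of Zheng, Li, Jiang and Dong, where a binomial outcome is forced to zero outside an unknown region of $\mathbb R^d$. Under their boundary condition, an estimator with the limit law of an oracle who knows the region exists if and only if $d\le2$. For $d\ge3$, the exact local minimax risk is given by the information that remains when the zero-inflation probability is left unspecified. We construct estimators attaining both bounds. The likelihood based on positive outcomes is efficient only when $d\ge3$ and the number of trials is constant. For single trials, where that likelihood is void, we obtain a root-$n$ estimator in every dimension.

## 1 Introduction

A proportion can be zero because every trial happened to fail, or because success was impossible. Zheng et al. (2026) separate these cases by a deterministic region $S$ of covariate values. Outcomes follow a binomial logistic regression inside $S$ and vanish outside it. An oracle who knew $S$ would fit that regression to all observations in $S$, including the zeros. Zheng et al. instead discard every zero and maximize a truncated likelihood.

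The loss can be large. In one of their planar simulations with five trials, the mean squared error is $.0056$, against $.0035$ for the oracle (their Table 2, Case 2). With one trial, the truncated likelihood is constant. Since $S$ can be recovered consistently, one might expect to regain the lost information. We show that all of it can be regained in dimensions one and two. In higher dimensions, with a common number of trials, none of it can be regained in the local minimax sense.

### 1.1 Related work

Zheng et al. (2026) prove asymptotic normality of their estimator for at least two trials, but give no efficiency bound. Their error bound for the estimated region is larger than $n^{-1/d}$. Refitting on an estimated region calls for a wrongly included mass of $o(n^{-1/2})$, so their bound does not settle the question even in the plane. Zero-inflated binomial regression (Hall, 2000) and its single-trial versions (Sólymos and Lele, 2016; Tomo et al., 2026) specify the zero-inflation probability parametrically.

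Kontonis et al. (2019) and Lee et al. (2024) bound the sample complexity of estimation under truncation to an unknown set. Carpentier et al. (2021) find minimax rates under one-sided contamination without geometric structure. These results concern rates rather than efficiency constants. Our question is one of adaptation in the sense of Bickel (1982). Ritov and Bickel (1990) showed, in other models, that formal information bounds can be unattainable.

The closest mathematical precedent is Lev et al. (2015). They show that measures on the circle can be recovered from white noise below Hausdorff dimension $1/2$, and cannot be detected above it. Our lower bounds follow their use of random Cantor sets and an exponential moment of the overlap, with the dyadic construction of Shmerkin and Suomala (2015). An efficiency bound needs more than non-detection: the random regions must reproduce a prescribed mixture model in total variation. The plane is also exactly critical here, and we handle it by adding chi-square statistics across scales. For related multiscale tests and second-moment arguments, see Ingster and Suslina (2003) and Arias-Castro et al. (2018). We also use Le Cam's discretization of a pilot estimator and sample splitting as in Schick (1986).

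### 1.2 Contributions

Let $I$ be the oracle information, $J$ the information under unspecified zero inflation, and $J_+$ that of the truncated likelihood. Under the boundary condition of Zheng et al., the local minimax covariance with $m$ trials is as follows.

| Number of trials | $d\le2$ | $d\ge3$ |
|---|---|---|
| $m\equiv1$ | $I^{-1}$ | infinite |
| constant $m\ge2$ | $I^{-1}$ | $J^{-1}=J_+^{-1}$ |
| varying $m$ | $I^{-1}$ | $J^{-1}\prec J_+^{-1}$ |

- We prove these bounds and attain every finite one. For general boundary conditions, a single series decides which column applies.
- We show that the oracle remains out of reach for $d\ge3$ even when the region is fixed as $n$ grows.
- We give a tuning-free root-$n$ estimator that covers every entry of the table. For $m\equiv1$ and $d\ge3$, its error constant necessarily grows with the permitted size of the boundary.

### 1.3 Organization

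Section 2 defines the information matrices and the random sets used in the lower bounds. Section 3 constructs the estimators, Section 4 states the theorems, and Section 5 discusses their limits. Appendices A and B contain the proofs.

### 1.4 Notations

We write $|A|$ for Lebesgue measure, $\mathbf 1_A$ for an indicator, and $\partial_hA$ for the set of points within distance $h$ of $\partial A$. Inside expectations, $\mathbf 1_A$ means $\mathbf 1_A(X)$. The number of sampled covariates in $A$ is $N_A$. For $j\ge0$, $\mathcal D_j$ is the family of half-open dyadic cubes of side $2^{-j}$, which are said to have level $j$. The logistic function is $\sigma$. Positive constants $c$ may change from line to line. A stochastic order statement holds *uniformly* on a class if it holds along every sequence of parameters in that class.

## 2 Methodology

Let $W=w(X)\in\mathbb R^k$ be either $X$ or $(1,X^\top)^\top$, and put $p_\theta(x)=\sigma(w(x)^\top\theta)$. We observe independent copies $O_1,\dots,O_n$ of $O=(X,Y;m)$, whose law $P_{\theta,S}$ satisfies

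$$
mY\mid X,m\sim \mathrm{Bin}\bigl(m,\;p_\theta(X)\mathbf 1_S(X)\bigr).
$$

The following assumption is in force throughout.

**Assumption 1.** The law $\mu$ of $X\in\mathbb R^d$ has a density $f$, and $\mathbb E\|X\|^2<\infty$. The count $m\ge1$ is independent of $X$. Its law $\nu$ has finite support with largest element $\bar m$.

Both $\mu$ and $\nu$ are fixed, and our estimators know neither.

**Definition 1.** A *gauge* is a nondecreasing function $\omega:(0,1]\to(0,1]$ with $\omega(0+)=0$, $\omega(1)=1$ and $\omega(h)/h$ nonincreasing. For $C\ge1$, the class $\mathcal P(C)$ consists of the pairs $(\theta,S)$, with $S$ Borel, such that

$$
\|\theta\|\le C,\qquad \mu(S)\ge 1/C,\qquad \mu(\partial_hS)\le C\omega(h)\quad(0<h\le1).
$$

A region is *admissible* if it occurs in $\mathcal P(C)$ for some $C$.

The gauge $\omega(h)=h$ gives Assumption 7(a) of Zheng et al. Put $\omega_j=\omega(2^{-j})$ and $b_j=2^{-jd/2}/\omega_j$. The deciding condition is

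$$
\sum_{j\ge0}b_j^2=\infty. \tag{2.1}
$$

For $\omega(h)=h$ we have $b_j^2=2^{(2-d)j}$, so (2.1) holds exactly when $d\le2$.

### 2.1 Three scores

With $p=p_\theta(X)$, define

$$
s_\theta=m(Y-p)W,\qquad \xi_\theta=\frac{\mathbf 1\{Y=0\}}{(1-p)^m}-1 .
$$

The oracle score is $\mathbf 1_Ss_\theta$. If outcomes in $S$ are replaced by zero with probability $\epsilon(X)$, the likelihood is multiplied by $1+\epsilon(X)\xi_\theta$. In particular, for $H\subseteq S$,

$$
dP_{\theta,S\setminus H}=(1+\mathbf 1_H\xi_\theta)\,dP_{\theta,S}. \tag{2.2}
$$

Two further scores are

$$
\psi_{\theta,\nu}=s_\theta+\frac{p\,\mathbb E_\nu[m]}{\mathbb E_\nu[(1-p)^{-m}]-1}\,\xi_\theta W,
\qquad
s^+_\theta=s_\theta+\frac{pm}{(1-p)^{-m}-1}\,\xi_\theta W,
$$

where $\mathbb E_\nu$ averages over $m$ with $p$ held fixed. The second equals $\mathbf 1\{Y>0\}\,m\,[Y-p/\{1-(1-p)^m\}]\,W$, which is the score used by Zheng et al. Let $I(\theta,S)$, $J(\theta,S)$ and $J_+(\theta,S)$ be the covariance matrices of $\mathbf 1_Ss_\theta$, $\mathbf 1_S\psi_{\theta,\nu}$ and $s_\theta^+$. On the $\sqrt n$ scale, the estimator of Zheng et al. has asymptotic covariance $J_+^{-1}$.

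**Proposition 1.** *Let $\mu(S)>0$.*

*(a) The vector $\mathbf 1_S\psi_{\theta,\nu}$ is the residual of $\mathbf 1_Ss_\theta$ after orthogonal projection on the square-integrable variables $g(X)\mathbf 1_S\xi_\theta$. Moreover, $\mathbb E[\psi_{\theta,\nu}\mid X]=0$ both on and off $S$.*

*(b) We have $I\succ J$. If $m$ is constant then $J=J_+$, and otherwise $J\succ J_+$. If $m\equiv1$ then $J_+=0$, and otherwise $J_+\succ0$.*

### 2.2 Hidden holes

By (2.2), deleting a random set $H$ with $\mathbb P(x\in H)=\epsilon$ imitates zero inflation for one observation. For the imitation to survive $n$ observations, two independent copies of $H$ must overlap little.

**Proposition 2.** *Let $Q\in\mathcal D_\ell$ and $\epsilon\in(0,1]$. There is a random finite union of boxes $H\subseteq Q$ with the following properties.*

*(a) We have $|H|=\epsilon|Q|$, and $\mathbb P(x\in H)=\epsilon$ for every $x\in Q$. If $\epsilon$ is a power of $2^{-d}$, then $H$ is a finite union of dyadic cubes.*

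*(b) For $h\le2^{-\ell}$, we have $|\partial_hH|\le c_d|Q|\,\omega(h)/\omega_\ell$.*

*(c) Let $H'$ be an independent copy, and put $\Lambda=|H\cap H'|/(4^d\epsilon^2)$. For $i\ge\ell$, let*

$$
R_i=\omega_\ell^2\sum_{j\ge i:\ \omega_j>2^{-d}\epsilon\omega_\ell}b_j^2 .
$$

*If $\lambda>0$ and $2\lambda R_i\le1$, then $\mathbb Ee^{\lambda\Lambda}\le\exp(2\lambda|Q|\omega_\ell/\omega_i)$.*

We call $H$ an *$\epsilon$-hole* in $Q$.

**Remark 1.** The following heuristic explains (2.1). Structural zeros of mass $\gamma/\sqrt n$, confined to a layer of probability $\omega_j$, shift a chi-square statistic on $2^{jd}$ cells by about $\gamma^2/\omega_j$. This is about $\gamma^2b_j$ standard deviations. In the plane, each scale supplies bounded evidence, but the evidence accumulates across scales.

## 3 Estimation

We construct an estimator $\hat\theta_I$ for the case where (2.1) holds and an estimator $\hat\theta_J$ for the case where it fails. Neither uses $C$. Ties are broken by a fixed rule, and an undefined estimate is set to zero.

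> **Algorithm 1.**
> 1. Split the sample into two halves.
> 2. Estimate a region from each half, using $\hat A$ for $\hat\theta_I$ and $\hat A^+$ for $\hat\theta_J$ (Section 3.2).
> 3. Let $\chi_i$ indicate whether $X_i$ lies in the region estimated from the other half.
> 4. Refit on the observations with $\chi_i=1$ (Section 3.3).

In Sections 3.1 and 3.2, $n$ is the size of the sample to which the step is applied.

### 3.1 A pilot estimate of the coefficient

Let $U_Q(t)=\sum_i\mathbf 1_Q(X_i)s_t(O_i)$, and let $N_Q^+$ count the positive outcomes with $X_i\in Q$. Define $(\tilde\theta,\tilde Q)$ as a minimizer of

$$
\Gamma(t,Q)=\frac{\sqrt n+\max_{Q'\subseteq Q}\|U_{Q'}(t)\|}{N_Q^+}.
$$

Here $t$ ranges over $n^{-1/2}\mathbb Z^k\cap[-n,n]^k$, $Q$ over dyadic cubes of level at most $n$ with $N_Q^+>0$, and $Q'$ over all dyadic subcubes. The criterion looks for a cube with many positive outcomes on which one logistic model fits at every scale.

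### 3.2 Screening the suitability region

Set

$$
j_n=\Bigl\lfloor\frac{\log_2n}{4d}\Bigr\rfloor,\qquad B=\sum_{j=0}^{j_n}b_j^2,\qquad \ell_n=\lfloor\sqrt{\log B}\rfloor,\qquad \alpha_j=\frac{2^{-jd}}{\omega_j}.
$$

Let $\mathcal Q$ be the family of level-$\ell_n$ cubes in $[-\ell_n,\ell_n)^d$, and let $r_i=p_{\tilde\theta}(X_i)-Y_i$. For $Q\in\mathcal Q$, define

$$
T(Q)=\sum_{j=0}^{j_n}\alpha_j\sum_{Q'\in\mathcal D_j}\frac1{N_{Q\cap Q'}}\sum_{\substack{i\ne i'\\X_i,X_{i'}\in Q\cap Q'}}r_ir_{i'},
$$

where empty cells are omitted. The screened region is

$$
\hat A=\bigcup\{Q\in\mathcal Q:T(Q)\le B^{3/4}\}.
$$

The simpler region $\hat A^+$ is the union of the level-$j_n$ cubes that contain a positive outcome.

### 3.3 Refitting the coefficient

The estimator $\hat\theta_I$ is the ordinary binomial logistic maximum likelihood estimator on the retained observations, zeros included.

For the second estimator, let $\hat\nu$ be the empirical law of $m$, compute $\tilde\theta$ on the full sample, and write $\hat\psi_i=\psi_{\tilde\theta,\hat\nu}(O_i)$. Then

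$$
\hat\theta_J=\tilde\theta+\Bigl(\sum_i\chi_i\hat\psi_i\hat\psi_i^\top\Bigr)^{-1}\sum_i\chi_i\hat\psi_i .
$$

## 4 Theoretical results

### 4.1 Asymptotic behavior of the estimators

The pilot reaches the parametric rate in every dimension, including when $m\equiv1$.

**Theorem 1.** *For every gauge and every $C$, we have $\tilde\theta-\theta=O_{\mathrm P}(n^{-1/2})$ uniformly on $\mathcal P(C)$.*

Under (2.1), screening retains nearly all of $S$ and admits a negligible mass of structural zeros.

**Theorem 2.** *Suppose (2.1) holds. Uniformly on each $\mathcal P(C)$,*

$$
\mu(S\setminus\hat A)=o_{\mathrm P}(1),\qquad \int_{\hat A\setminus S}(1+\|w\|)\,d\mu=o_{\mathrm P}(n^{-1/2}).
$$

Write $\Delta_n(\theta,S)=n^{-1/2}\sum_i\mathbf 1_S(X_i)s_\theta(O_i)$ for the normalized oracle score.

**Theorem 3.** *The following hold uniformly on each $\mathcal P(C)$.*

*(i) Under (2.1), $\hat\theta_I$ differs from the oracle estimator by $o_{\mathrm P}(n^{-1/2})$, and*

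$$
\sqrt n(\hat\theta_I-\theta)=I(\theta,S)^{-1}\Delta_n(\theta,S)+o_{\mathrm P}(1). \tag{4.1}
$$

*(ii) For every gauge, if $m\not\equiv1$, then*

$$
\sqrt n(\hat\theta_J-\theta)=J(\theta,S)^{-1}\,n^{-1/2}\sum_i\mathbf 1_S(X_i)\psi_{\theta,\nu}(O_i)+o_{\mathrm P}(1).
$$

### 4.2 The efficiency bound

The lower bounds use one more condition.

**Assumption 2.** The density $f$ is bounded.

Fix $\theta^*$, an admissible region $S^*$ and a vector $a\ne0$. Let $L:[0,\infty)\to[0,1]$ be continuous and nondecreasing. Put $\bar L(v)=\mathbb EL(|\mathcal N(0,v)|)$ and $\bar L(\infty)=\sup L$. Define

$$
\mathcal P_n(C)=\bigl\{(\theta,S)\in\mathcal P(C):\|\theta-\theta^*\|+\mu(S\triangle S^*)\le C/\sqrt n\bigr\}.
$$

The local asymptotic minimax risk is

$$
\mathcal R=\lim_{C\to\infty}\liminf_{n\to\infty}\inf_{\check\theta_n}\sup_{\mathcal P_n(C)}\mathbb E_{\theta,S}L\bigl(\sqrt n\,|a^\top(\check\theta_n-\theta)|\bigr).
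$$

The infimum includes estimators that know $\mu$, $\nu$ and $C$.

**Theorem 4 (Efficiency bound).** *Under Assumption 2, with all matrices evaluated at $(\theta^*,S^*)$,*

$$
\mathcal R=\begin{cases}
\bar L(a^\top I^{-1}a)&\text{if (2.1) holds},\\
\bar L(a^\top J^{-1}a)&\text{if (2.1) fails and }m\not\equiv1,\\
\bar L(\infty)&\text{if (2.1) fails and }m\equiv1.
\end{cases}
$$

*The first two values are attained by $\hat\theta_I$ and $\hat\theta_J$, respectively.*

Theorem 4 allows the region to vary with $n$. The next result shows that fixing the region does not restore oracle efficiency. It also shows that convergence to the oracle in the plane must be slow.

**Theorem 5.** *Let Assumption 2 hold.*

*(i) Suppose (2.1) fails. Let $S_0$ be admissible, and let $\mathcal G$ be the family of regions of positive probability obtained by deleting finitely many dyadic cubes from $S_0$. Suppose that*

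$$
\sqrt n(\check\theta_n-\theta)\to_{\mathrm d}\mathcal N(0,I(\theta,S)^{-1}) \tag{4.2}
$$

*under $P_{\theta,S}$ for every $\theta$ and every $S\in\mathcal G$. Then, for Lebesgue-almost every $\theta$, there is a fixed admissible $S\subseteq S_0$ under which $\sqrt n\|\check\theta_n-\theta\|\to\infty$ in probability along a subsequence.*

*(ii) Let $d=2$ and $\omega(h)=h$. For large $C$, no estimator satisfies (4.1) uniformly on $\mathcal P(C)$ with remainder $o_{\mathrm P}((\log n)^{-1/2})$.*

Every member of $\mathcal G$ is admissible, since $f$ is bounded and $\omega(h)\ge h$. Theorems 3(i) and 5(i) therefore give the following.

**Corollary 1.** *Let $\omega(h)=h$ and let Assumption 2 hold. An estimator satisfying (4.2) for every coefficient and every admissible region exists if and only if $d\le2$.*

**Remark 2.** The planar case has only a logarithmic margin. For $d=2$ and $\omega(h)=h\log^\beta(e/h)$ with $0\le\beta\le1$, the oracle can be matched exactly when $\beta\le1/2$.

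## 5 Discussion

In dimensions one and two, a deterministic suitability region costs nothing to first order. From dimension three onward, the same boundary condition lets deterministic regions imitate random zero inflation at the $n^{-1/2}$ scale. Knowing that structural zeros are deterministic then gives no local minimax gain for the coefficient.

The results have three limits. Trial counts are bounded and independent of the covariates. The least favorable regions have many small holes, so the lower bounds do not address shape constraints such as convexity. Finally, the screening constants were chosen for the proof, and we make no claim about performance at moderate sample sizes.

## Appendix A. Proofs of propositions

We use three elementary facts in both appendices.

**(F1) Nondegeneracy.** Let $\varphi$ be continuous and positive on $(0,1)$. The smallest eigenvalue of $\int_A\varphi(p_t)ww^\top d\mu$ is bounded away from zero when $t$ is bounded and $\mu(A)\ge\delta>0$. Indeed, $\mathbb P(u^\top W=0)=0$ for $u\ne0$. Compactness then gives $\sup_{\|u\|=1}\mathbb P(|u^\top W|\le\eta)\to0$ as $\eta\to0$, and it suffices to restrict the integral to a large ball.

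**(F2) Mixed cubes.** Let $G_j$ be the union of the level-$j$ cubes that meet both $S$ and its complement. On $\mathcal P(C)$,

$$
\mu(G_j)\le C\sqrt d\,\omega_j .
$$

If $\sqrt d\,2^{-j}\le1$, this follows from $G_j\subseteq\partial_{\sqrt d2^{-j}}S$ and the monotonicity of $\omega(h)/h$. Otherwise the right side exceeds one, since $\omega(h)\ge h$. Note also that $\mu(\partial S)=0$.

**(F3) Uniform averages.** Let $g_t(O)$ be continuous in $t$ on a compact set and bounded by $c(1+\|W\|^2)$. For deterministic sets $A_n$, and along any sequence of parameters,

$$
\sup_t\Bigl\|n^{-1}\sum_i\mathbf 1_{A_n}(X_i)g_t(O_i)-\mathbb E[\mathbf 1_{A_n}g_t]\Bigr\|\to_{\mathrm P}0,
$$

and the expectations are equicontinuous in $t$. To see this, maximize the modulus of continuity of $g_t$ over the finitely many values of $(Y,m)$. The result tends to zero in $L^1(\mu)$. Now use a finite net and the weak law for uniformly integrable arrays.

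### A.1 Proof of Proposition 1

Given $(X,m)$ with $X\in S$, both $s_\theta$ and $\xi_\theta$ are centered, and

$$
\mathbb E[s_\theta\xi_\theta\mid X,m]=-mpW,\qquad \mathbb E[\xi_\theta^2\mid X,m]=(1-p)^{-m}-1.
$$

Averaging over $m$ gives the projection in (a). Off $S$ we have $Y=0$, so

$$
\mathbb E[\psi_{\theta,\nu}\mid X]=-p\,\mathbb E[m]W+p\,\mathbb E[m]W=0.
$$

The same conditional moments show that $s_\theta^+$ is the residual after projection on the larger space of variables $g(X,m)\mathbf 1_S\xi_\theta$. Hence $I-J$ and $J-J_+$ are the covariance matrices of $\mathbf 1_S(s_\theta-\psi_{\theta,\nu})$ and $\mathbf 1_S(\psi_{\theta,\nu}-s_\theta^+)$.

Each of $I-J$, $J-J_+$ and $J_+$ has the form $\int_S\varphi(p_\theta)ww^\top d\mu$. For the first, $\varphi>0$. For the second, $\varphi=0$ if $m$ is constant. Otherwise $\varphi>0$, because $m/\{(1-p)^{-m}-1\}$ is strictly decreasing in $m$. For the third, $\varphi=0$ if $m\equiv1$. Otherwise $\varphi>0$, because a zero-truncated binomial with at least two trials is nondegenerate. Apply (F1). ∎

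### A.2 Proof of Proposition 2

**Construction and part (a).** For $j\ge\ell$, let $q_j$ be the smallest power of $2^{-d}$ that is at least $\omega_j/\omega_\ell$. Since $\omega_j/2\le\omega_{j+1}\le\omega_j$,

$$
q_\ell=1,\qquad q_{j+1}/q_j\in\{1,2^{-d}\},\qquad \omega_j/\omega_\ell\le q_j<2^d\omega_j/\omega_\ell .
$$

Put $A_\ell=Q$. If $q_j=q_{j-1}$, put $A_j=A_{j-1}$. Otherwise, form $A_j$ by keeping one uniformly chosen child of each level-$(j-1)$ cube of $A_{j-1}$, independently. Then $|A_j|=q_j|Q|$ and $\mathbb P(x\in A_j)=q_j$ for $x\in Q$.

Let $j_*$ be the last level with $q_j\ge\epsilon$, and put $\tau=\epsilon/q_{j_*}\in(2^{-d},1]$. With $U$ independent and uniform on $[0,1)$, define

$$
H=\{x\in A_{j_*}:(2^{j_*}x_1+U)\bmod1<\tau\}.
$$

This gives (a). If $\epsilon$ is a power of $2^{-d}$, then $\tau=1$ and $H=A_{j_*}$.

**Part (b).** Suppose $2^{-j-1}<h\le2^{-j}$ with $\ell\le j\le j_*$. Since $H\subseteq A_j$ and $\omega_j\le2\omega(h)$,

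$$
|\partial_hH|\le3^dq_j|Q|\le c_d|Q|\omega(h)/\omega_\ell.
$$

Now suppose $h\le2^{-j_*}$. Each level-$j_*$ cube of $A_{j_*}$ meets $H$ in at most two boxes. Summing the volumes of the neighborhoods of their faces gives

$$
|\partial_hH|\le c_dq_{j_*}|Q|\,2^{j_*}h.
$$

This suffices because $\omega_{j_*}2^{j_*}h\le\omega(h)$.

**Part (c).** Put $\Lambda_j=|A_j\cap A_j'|/q_j^2$ and $\beta_j=2^{-jd}/q_j^2\le\omega_\ell^2b_j^2$. Then $\Lambda\le\Lambda_{j_*}$ and $\Lambda_j\le|Q|\omega_\ell/\omega_j$. This settles the case $i\ge j_*$.

Let $i<j\le j_*$. If $q_j=q_{j-1}$, then $\Lambda_j=\Lambda_{j-1}$. Otherwise, each common cube keeps a common child independently with probability $2^{-d}$. Given the past, $\Lambda_j/\beta_j$ is then binomial with mean $\Lambda_{j-1}/\beta_j$. In either case, for $0<u\beta_j<1$,

$$
\mathbb E[e^{u\Lambda_j}\mid\text{past}]
\le\exp\Bigl(\Lambda_{j-1}\frac{e^{u\beta_j}-1}{\beta_j}\Bigr)
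\le\exp\Bigl(\frac{\Lambda_{j-1}}{u^{-1}-\beta_j}\Bigr).
$$

Iterate from $j_*$ down to $i+1$, starting with $u=\lambda$. The reciprocal of $u$ decreases by $\sum_{j=i+1}^{j_*}\beta_j\le R_i\le1/(2\lambda)$ in total. Therefore

$$
\mathbb Ee^{\lambda\Lambda}\le\mathbb Ee^{2\lambda\Lambda_i}\le\exp(2\lambda|Q|\omega_\ell/\omega_i).\qquad∎
$$

## Appendix B. Proofs of theorems

In Sections B.1–B.3, $(\theta,S)$ denotes an arbitrary sequence in $\mathcal P(C)$.

### B.1 Proof of Theorem 1

**Step 1: Cubes with many positives contain a suitable cube.** Fix $\delta>0$. Choose $j$ so that $C\sqrt d\,\omega_j<\delta/4$ and every level-$j$ cube has probability below $\delta/2$. Choose a finite family $\mathcal F_\delta\subset\mathcal D_j$ of cubes of positive probability that covers all but $\delta/4$ of the mass. Neither choice depends on $(\theta,S)$.

By (F2), the members of $\mathcal F_\delta$ contained in $S$ cover $S$ up to probability $\delta/2$. With probability tending to one, the uncovered part of $S$ and each member of $\mathcal F_\delta$ contain fewer than $\delta n$ observations.

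On this event, consider any dyadic cube $Q$ with $N_Q^+\ge\delta n$. Positive outcomes occur only in $S$, so $Q$ meets some $Q'\in\mathcal F_\delta$ with $Q'\subseteq S$. It has too many observations to be contained in $Q'$. Hence $Q'\subseteq Q$.

**Step 2: Bound the criterion.** Taking $\delta=1/C$ shows that some $Q_0\in\mathcal F_{1/C}$ lies in $S$. Then $N_{Q_0}^+\ge cn$ with probability tending to one.

Given the covariates and counts, the scores $s_\theta(O_i)$ with $X_i\in Q_0$ are independent and centered. Dyadic cubes are nested or disjoint, so these observations can be ordered to make every dyadic subcube an interval of indices. Doob's inequality gives

$$
\mathbb E\max_{Q'\subseteq Q_0}\|U_{Q'}(\theta)\|^2\le16n\bar m^2\,\mathbb E\|W\|^2.
$$

Also, $\|U_{Q'}(t)-U_{Q'}(\theta)\|\le\bar m\|t-\theta\|\sum_i\|W_i\|^2$. Evaluating $\Gamma$ at $Q_0$ and the grid point nearest to $\theta$ yields $\min\Gamma=O_{\mathrm P}(n^{-1/2})$.

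**Step 3: Locate the minimizer.** For large $K$, the event $\min\Gamma\le K/\sqrt n$ has probability arbitrarily close to one for all large $n$. On this event,

$$
N_{\tilde Q}^+\ge n/K,\qquad \max_{Q'\subseteq\tilde Q}\|U_{Q'}(\tilde\theta)\|\le K\sqrt n.
$$

Step 1 supplies $Q'\in\mathcal F_{1/K}$ with $Q'\subseteq\tilde Q\cap S$. Since this family is finite, $U_{Q'}(\theta)=O_{\mathrm P}(\sqrt n)$.

The map $-U_{Q'}$ is the gradient of a convex function. By (F1) and (F3), with probability tending to one its Hessian has eigenvalues at least $cn$ on $\|t-\theta\|\le1$, for every cube in $\mathcal F_{1/K}$. Consequently,

$$
cn\min\{1,\|\tilde\theta-\theta\|\}\le\|U_{Q'}(\tilde\theta)-U_{Q'}(\theta)\|=O_{\mathrm P}(\sqrt n).\qquad∎
$$

### B.2 Proof of Theorem 2

By (2.1), $B\to\infty$. The definitions and $\omega(h)\ge h$ give

$$
B\le2n^{1/4},\qquad |\mathcal Q|=B^{o(1)},\qquad 2^{jd}\le n^{1/4}\ \text{ and }\ n\omega_j\ge n^{3/4}\quad(j\le j_n),
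$$

where $|\mathcal Q|$ is the number of cubes. The infimum $p_*$ of $p_\theta$ on $[-\ell_n,\ell_n)^d$ satisfies $p_*\ge B^{-o(1)}$.

Put $z=B^{-1/10}\sqrt n$. Call $Q\in\mathcal Q$ *good* if $Q\subseteq S$, and *bad* if $\mu(Q\setminus S)\ge2z/n$. We show that, with probability tending to one, all good cubes are accepted and all bad cubes are rejected. This suffices, because on that event

$$
\mu(S\setminus\hat A)\le\mu\bigl(\mathbb R^d\setminus[-\ell_n,\ell_n)^d\bigr)+\mu(G_{\ell_n})\to0,
$$

$$
\sqrt n\int_{\hat A\setminus S}(1+\|w\|)\,d\mu\le2(2+\sqrt d\,\ell_n)\,|\mathcal Q|\,B^{-1/10}\to0.
$$

**Step 1: Fix the pilot and the design.** By Theorem 1, with arbitrarily high probability $\tilde\theta$ is one of boundedly many grid points within $O(n^{-1/2})$ of $\theta$. By a union bound, we may replace it by a deterministic $t=\theta+O(n^{-1/2})$.

The weak law and Chebyshev's inequality show that, with probability tending to one,

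$$
\sum_i\|W_i\|^2\le cn,\qquad N_{G_j}\le2C\sqrt d\,n\omega_j\ \ (j\le j_n),\qquad N_{Q\setminus S}\ge z\ \ (Q\text{ bad}).
$$

Indeed, the second inequality fails with probability at most $n^{-3/4}$ for each $j$. The third fails with probability at most $2/z$ for each bad cube. Condition on covariates satisfying these inequalities and on the counts.

**Step 2: Control the fluctuations.** Fix $Q\in\mathcal Q$, and index vectors by the observations in $Q$. Write $r=u+v+e$, where

$$
u_i=p_\theta(X_i)\mathbf 1_{S^c}(X_i),\quad v_i=p_t(X_i)-p_\theta(X_i),\quad e_i=p_\theta(X_i)\mathbf 1_S(X_i)-Y_i .
$$

Then $0\le u_i\le1$ and $\|v\|\le c$. The $e_i$ are independent, centered and bounded by one.

Let $\Pi_j$ be the orthogonal projection that averages within level-$j$ cubes. It has nonnegative entries and trace at most $2^{jd}$, and $\Pi_j\Pi_l=\Pi_{j\wedge l}$. Put $M=\sum_{j\le j_n}\alpha_j\Pi_j$, and let a superscript $\circ$ denote deletion of the diagonal. Then $T(Q)=r^\top M^\circ r$. Define

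$$
D_j=u^\top\Pi_j^\circ u\ge0,\qquad D=\sum_j\alpha_jD_j=u^\top M^\circ u,
$$

and note that $u^\top\Pi_ju\le D_j+2^{jd}$. Since $\alpha_j=b_j2^{-jd/2}$,

$$
\sum_j\alpha_j\le\sqrt{2B},\qquad
\sum_{j,l}\alpha_j\alpha_l2^{d(j\wedge l)}=\sum_{j,l}b_jb_l2^{-d|j-l|/2}\le6B .
$$

It follows that $\|M^\circ\|_F^2\le\operatorname{tr}M^2\le6B$. By entrywise nonnegativity,

$$
\|M^\circ u\|^2\le\|Mu\|^2=\sum_{j,l}\alpha_j\alpha_l\,u^\top\Pi_{j\wedge l}u\le2\sqrt{2B}\,D+6B .
$$

Now expand

$$
T(Q)-D=2(M^\circ u)^\top(v+e)+(v+e)^\top M^\circ(v+e).
$$

The zero diagonal gives $\mathbb E(e^\top M^\circ e)^2\le2\|M^\circ\|_F^2$. The other terms are deterministic or linear in $e$. Hence

$$
\mathbb E\{T(Q)-D\}^2\le c\bigl(\|M^\circ u\|^2+\|M^\circ\|_F^2\bigr)\le c(\sqrt B\,D+B). \tag{B.1}
$$

**Step 3: Bound the signal in a bad cube.** Let $Z=N_{Q\setminus S}\ge z$. For large $n$, we have $Z\ge2\cdot2^{jd}$ for all $j\le j_n$.

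Consider the cells $Q\cap Q'$, with $Q'\in\mathcal D_j$, that contain a structural zero, and let $Z_{Q'}\ge1$ be their numbers of structural zeros. There are at most $2^{jd}$ such cells. Together they contain at most $Z+N_{G_j}$ observations, because any of their covariates in $S$ lies in a mixed cube. By Cauchy–Schwarz,

$$
D_j\ge p_*^2\sum_{Q'}\frac{(Z_{Q'}-1)^2}{N_{Q\cap Q'}}
\ge\frac{p_*^2Z^2}{4(Z+N_{G_j})}
\ge\frac{p_*^2z^2}{4(z+N_{G_j})}
\ge\frac{c\,p_*^2B^{-1/5}}{\omega_j}.
$$

The last step uses $z\le n\omega_j$. Since $\alpha_j/\omega_j=b_j^2$, summation gives $D\ge cp_*^2B^{4/5}\ge2B^{3/4}$ for large $n$.

**Step 4: Combine the tests.** A good cube has $D=0$, so by (B.1) it is rejected with probability at most $cB^{-1/2}$. A bad cube is accepted only if $|T(Q)-D|\ge D/2$, which has probability at most $cB^{-1/4}$. Since $|\mathcal Q|=B^{o(1)}$, the union bound tends to zero. ∎

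### B.3 Proof of Theorem 3

**Part (i).** Condition on the half used to construct $\hat A$. Over the other half, the sum

$$
n^{-1/2}\sum_i\{\chi_i-\mathbf 1_S(X_i)\}s_\theta(O_i)
$$

has mean of norm at most $\bar m\sqrt n\int_{\hat A\setminus S}\|w\|\,d\mu$. Its total variance is at most $\bar m^2\int_{\hat A\triangle S}\|w\|^2d\mu$. Both are $o_{\mathrm P}(1)$ by Theorem 2. Adding the two halves shows that the normalized score of the retained sample is $\Delta_n(\theta,S)+o_{\mathrm P}(1)$.

Apply (F3) conditionally to each half. The negative Hessian of the retained log-likelihood, divided by $n$, is $I(t,S)+o_{\mathrm P}(1)$ uniformly on $\|t\|\le C+1$. By (F1) and concavity, a unique maximizer exists with probability tending to one and lies within $O_{\mathrm P}(n^{-1/2})$ of $\theta$. Taylor expansion of the score equation gives (4.1). The same argument with $\chi_i=\mathbf 1_S(X_i)$ gives the same expansion for the oracle.

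**Part (ii).** We have $\hat A^+\setminus S\subseteq G_{j_n}$. For an integer $R$, let $c_R>0$ bound $p_\theta$ from below on $[-R,R)^d$. Summing over the level-$j_n$ cubes in this window gives

$$
\mathbb E\,\mu\bigl((S\cap[-R,R)^d)\setminus\hat A^+\bigr)
\le\sum_Q\mu(Q\cap S)e^{-nc_R\mu(Q\cap S)}
\le\frac{(2R)^d2^{j_nd}}{nc_R}\to0 .
$$

Thus $\mu(\hat A^+\triangle S)=o_{\mathrm P}(1)$. By Proposition 1(a), $\psi_{\theta,\nu}$ is conditionally centered at every covariate value. The variance calculation from part (i) therefore gives

$$
n^{-1/2}\sum_i\{\chi_i-\mathbf 1_S(X_i)\}\psi_{\theta,\nu}(O_i)=o_{\mathrm P}(1), \tag{B.2}
$$

once we know that $\|\psi_{\theta,\nu}\|\le c\|W\|$.

To check this and the required smoothness, let $\nu'$ be near $\nu$ with the same support. With $p=p_t(X)$,

$$
\psi_{t,\nu'}-s_t=\frac{\mathbb E_{\nu'}[m]\,\bigl[\mathbf 1\{Y=0\}(1-p)^{\bar m-m}-(1-p)^{\bar m}\bigr]}{\sum_l\nu'_l\sum_{i=1}^l(1-p)^{\bar m-i}}\;W .
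$$

The denominator is at least $\nu'_{\bar m}$ for all $p\in[0,1]$. Hence $\|\psi_{t,\nu'}\|\le c\|W\|$, and (F3) applies to $\psi\psi^\top$ and to the first derivatives of $\psi$ in $(t,\nu')$.

On $S$ we have $\mathbb E_{t,S}[\psi_{t,\nu'}\mid X,m]=0$ for all $(t,\nu')$. Differentiating at $(\theta,\nu)$ and using Proposition 1(a) gives

$$
\mathbb E[\mathbf 1_S\partial_{\nu'}\psi]=0,\qquad
\mathbb E[\mathbf 1_S\partial_t\psi]=-\mathbb E[\mathbf 1_S\psi s_\theta^\top]=-J .
$$

Both $\tilde\theta-\theta$ and $\hat\nu-\nu$ are $O_{\mathrm P}(n^{-1/2})$. Taylor expansion, (F3) and (B.2) now yield

$$
n^{-1/2}\sum_i\chi_i\hat\psi_i=n^{-1/2}\sum_i\mathbf 1_S(X_i)\psi_{\theta,\nu}(O_i)-J\sqrt n(\tilde\theta-\theta)+o_{\mathrm P}(1).
$$

Similarly, $n^{-1}\sum_i\chi_i\hat\psi_i\hat\psi_i^\top=J+o_{\mathrm P}(1)$. By (F1) and the proof of Proposition 1, $J^{-1}$ is uniformly bounded. Substitution in the definition of $\hat\theta_J$ proves the claim. ∎

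### B.4 Proof of Theorem 4

Along any sequence in $\mathcal P_n(C)$, the matrices $I$ and $J$ converge to their values at $(\theta^*,S^*)$. The summands in Theorem 3 are bounded by $c\|W\|$, so the Lindeberg theorem gives the first two upper bounds. The third is trivial. For the lower bounds, fix $\eta>0$.

**Step 1: A parametric zero-inflated model.** Take disjoint dyadic cubes $F_1,\dots,F_r\subseteq S^*$ of positive probability, whose union $F$ satisfies $\mu(S^*\setminus F)>0$. Identify $\epsilon\in\mathbb R^r$ with the function $\sum_l\epsilon_l\mathbf 1_{F_l}$, and define

$$
d\tilde P_{\theta,\epsilon}=(1+\epsilon(X)\xi_\theta)\,dP_{\theta,S^*}.
$$

Since $\xi_\theta$ is bounded on $F$, these are probability measures for all $(\theta,\epsilon)$ near $(\theta^*,0)$, including negative $\epsilon_l$. The root density is continuously differentiable and the information is continuous. The family is therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6), with score

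$$
(\mathbf 1_{S^*}s_{\theta^*},\ \mathbf 1_{F_1}\xi_{\theta^*},\dots,\mathbf 1_{F_r}\xi_{\theta^*}).
$$

Its information matrix $\Sigma$ is nonsingular. Indeed, restricting a vanishing linear combination to $S^*\setminus F$ forces its first $k$ coefficients to vanish, and the rest then vanish too.

The upper-left block of $\Sigma^{-1}$ is $J_F^{-1}$, where $J_F$ is the covariance of the residual of $\mathbf 1_{S^*}s_{\theta^*}$ after projection on the other scores. Since $\mu(\partial S^*)=0$, dyadic step functions supported in $S^*$, multiplied by $\xi_{\theta^*}$, are dense in the space of Proposition 1(a). Hence $J_F$ can be made arbitrarily close to $J$. The requirement $\mu(S^*\setminus F)>0$ is met by subdividing and deleting one small cube.

Consider the limit experiment $\mathcal N(\zeta,\Sigma^{-1})$, with $\zeta=(t,g)\in\mathbb R^k\times\mathbb R^r$. Under the prior $\mathcal N(\zeta_0,\tau^2\mathrm{Id})$, the posterior is normal with covariance $(\Sigma+\tau^{-2}\mathrm{Id})^{-1}$. The Bayes risk for $a^\top t$ is thus independent of $\zeta_0$, and tends to $\bar L(a^\top J_F^{-1}a)$ as $\tau\to\infty$.

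Choose $\tau$ large and then move $\zeta_0$ far inside $\mathbb R^k\times(0,\infty)^r$. Since $L\le1$, we obtain a compact subset $\mathcal K$ of this cone on which every randomized estimator has maximal risk at least $\bar L(a^\top J_F^{-1}a)-\eta$.

The asymptotic representation theorem states that statistics converging in law under every local parameter have the limit laws of a randomized statistic in the limit experiment (van der Vaart, 1998, Theorem 7.10). Apply it to $\arctan\{\sqrt n\,a^\top(\check\theta_n-\theta^*)\}$. Tightness and Le Cam's third lemma provide the required convergence along a further subsequence of any subsequence. With $\theta_n=\theta^*+t/\sqrt n$, every estimator sequence therefore satisfies

$$
\liminf_n\sup_{(t,g)\in\mathcal K}\tilde{\mathbb E}_{\theta_n,g/\sqrt n}L\bigl(\sqrt n|a^\top(\check\theta_n-\theta_n)|\bigr)\ge\bar L(a^\top J_F^{-1}a)-\eta. \tag{B.3}
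$$

Taking $r=0$ proves $\mathcal R\ge\bar L(a^\top I^{-1}a)$ and finishes the first case. From now on, suppose (2.1) fails.

**Step 2: Imitate this model by deterministic regions.** Fix $(t,g)\in\mathcal K$ and put $\epsilon=g/\sqrt n$, with $n$ large enough that $\epsilon\le1/2$. Divide $F$ into cubes $Q$ of a large level $\ell$. In each, take an independent hole $H_Q$ whose fraction is the value of $\epsilon$ on $Q$. Put

$$
H=\bigcup_QH_Q,\qquad \bar P_n=\mathbb E_HP^{\otimes n}_{\theta_n,S^*\setminus H}.
$$

Let $H'$ be an independent copy of $H$. By (2.2),

$$
\int\frac{dP_{\theta_n,S^*\setminus H}\,dP_{\theta_n,S^*\setminus H'}}{d\tilde P_{\theta_n,\epsilon}}=1+\frac1n\sum_QV_Q,
\qquad
V_Q=n\int_Q(\mathbf 1_H-\epsilon)(\mathbf 1_{H'}-\epsilon)\,\kappa\,dx,
$$

where

$$
\kappa(x)=f(x)\,\mathbb E_{\theta_n,S^*}\Bigl[\frac{\xi_{\theta_n}^2}{1+\epsilon\xi_{\theta_n}}\Bigm|X=x\Bigr].
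$$

Since $\xi_{\theta_n}\ge-1$ and $f$ is bounded, $\kappa$ is bounded on $F$, uniformly in $n$ and on $\mathcal K$. The $V_Q$ are independent, so

$$
1+\chi^2(\bar P_n,\tilde P_{\theta_n,\epsilon}^{\otimes n})=\mathbb E\Bigl(1+\frac1n\sum_QV_Q\Bigr)^n\le\prod_Q\mathbb Ee^{V_Q}.
$$

Proposition 2(a) gives $\mathbb EV_Q=0$ and

$$
|V_Q|\le cn\bigl(|H_Q\cap H_Q'|+3\epsilon^2|Q|\bigr)\le K(\Lambda_Q+|Q|).
$$

Here $\Lambda_Q$ is the overlap in Proposition 2(c), and $K$ does not depend on $n$, $\ell$ or $(t,g)\in\mathcal K$.

Put $R=\omega_\ell^2\sum_{j\ge\ell}b_j^2$ and $\lambda=1/(2R)$. Then $R\ge|Q|$, and $R\to0$ as $\ell\to\infty$, so we may assume $\lambda\ge K$. Proposition 2(c) with $i=\ell$, together with $\lambda|Q|\le1/2$, gives

$$
\mathbb Ee^{\lambda(\Lambda_Q+|Q|)}\le e^{3\lambda|Q|}\le1+9\lambda|Q|.
$$

Expanding the exponential and using $\mathbb EV_Q=0$, we obtain

$$
\mathbb Ee^{V_Q}\le1+\frac{K^2}{\lambda^2}\,\mathbb E\bigl[e^{\lambda(\Lambda_Q+|Q|)}-1\bigr]\le1+18K^2R|Q|.
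$$

Thus $\chi^2\le\exp(18K^2R|F|)-1$. Fix $\ell$ so large that the total variation distance between $\bar P_n$ and $\tilde P_{\theta_n,\epsilon}^{\otimes n}$ is at most $\eta$, for all large $n$ and all $(t,g)\in\mathcal K$.

**Step 3: Check the class.** For $h\le2^{-\ell}$, Proposition 2(b) gives

$$
\mu(\partial_hH)\le c_d\|f\|_\infty|F|\,\omega(h)/\omega_\ell.
$$

For larger $h$, we have $\mu(\partial_hH)\le1\le\omega(h)/\omega_\ell$. Also $\mu(H)=O(n^{-1/2})$ and $\partial(S^*\setminus H)\subseteq\partial S^*\cup\partial H$. There is therefore one constant $C$ such that every realization of $(\theta_n,S^*\setminus H)$ lies in $\mathcal P_n(C)$, for all large $n$ and all $(t,g)\in\mathcal K$.

The maximal risk over $\mathcal P_n(C)$ is at least its average over $H$. Step 2 and (B.3) give

$$
\mathcal R\ge\bar L(a^\top J_F^{-1}a)-2\eta.
$$

Let $\eta\to0$ and $J_F\to J$. If $m\equiv1$, then $J=0$ and $a^\top J_F^{-1}a\to\infty$. ∎

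### B.5 Proof of Theorem 5

**Step 1: One hole can remain unseen.** Let $Q\subseteq S$ be a dyadic cube with $\mu(Q)>0$, and let $H$ be an $\epsilon_n$-hole in $Q$. By (2.2), the likelihood ratio of $\mathbb E_HP^{\otimes n}_{\theta,S\setminus H}$ with respect to $P_{\theta,S}^{\otimes n}$ has second moment

$$
\mathbb E\bigl(1+\mathbb E_{\theta,S}[\mathbf 1_{H\cap H'}\xi_\theta^2]\bigr)^n\le\mathbb E\exp(Kn\epsilon_n^2\Lambda), \tag{B.4}
$$

where $K$ depends only on $\theta$, $Q$, $f$, $d$ and $\bar m$.

Suppose the right side is bounded in $n$, and let $E_n$ be events with $P_{\theta,S}^{\otimes n}(E_n)\to0$. By Cauchy–Schwarz, $\mathbb E_HP^{\otimes n}_{\theta,S\setminus H}(E_n)\to0$. The variable $\mu(H)/\epsilon_n$ has mean $\mu(Q)$ and is at most $\|f\|_\infty|Q|$. It therefore exceeds $\mu(Q)/2$ with probability bounded away from zero. Hence there are realizations $H_n$ with

$$
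\mu(H_n)\ge\epsilon_n\mu(Q)/2,\qquad P^{\otimes n}_{\theta,S\setminus H_n}(E_n)\to0. \tag{B.5}
$$

If (2.1) fails and $n\epsilon_n^2$ is bounded, then (B.4) is bounded. This follows from Proposition 2(c) with $i$ fixed and sufficiently large.

**Step 2: The oracle law forces the oracle expansion.** We now prove part (i), using two results from van der Vaart (1998). Fix $S\in\mathcal G$.

By Lemma 8.10 there, convergence (4.2) for every $\theta$ yields a subsequence with the following property. For almost every $(\theta,t)$, the variable $\sqrt n(\check\theta_n-\theta-t/\sqrt n)$ has limit $\mathcal N(0,I(\theta,S)^{-1})$ under $\theta+t/\sqrt n$. For almost every $\theta$ this extends to all $t$, because the limiting total variation distance between the samples at $t$ and $t'$ is $O(\|t-t'\|)$.

Lemma 8.14 there states that a regular estimator with the efficient normal limit is asymptotically linear in the score. Hence $\check\theta_n$ satisfies (4.1) at $(\theta,S)$ along that subsequence.

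Since $\mathcal G$ is countable, almost every $\theta$ has this property for every $S\in\mathcal G$, with a subsequence depending on $S$. Fix such a $\theta$.

**Step 3: Add holes successively.** Choose a dyadic cube $Q_1\subseteq S_0$, with $0<\mu(Q_1)<\mu(S_0)$, on which $x_1$ has constant sign and is bounded away from zero.

Suppose $S_{l-1}\in\mathcal G$ and a dyadic cube $Q_l\subseteq Q_1\cap S_{l-1}$ of positive probability have been constructed. Given $\gamma>0$, let $\epsilon_n$ be the power of $2^{-d}$ in $[\gamma/\sqrt n,\,2^d\gamma/\sqrt n)$. Along the subsequence from Step 2, apply (B.5) in $Q_l$ to

$$
E_n=\bigl\{\|\sqrt n(\check\theta_n-\theta)-I(\theta,S_{l-1})^{-1}\Delta_n(\theta,S_{l-1})\|>1\bigr\}.
$$

Under $P_{\theta,S_{l-1}\setminus H_n}$, the statistic $\Delta_n(\theta,S_{l-1})$ has total variance at most $\bar m^2\mathbb E\|W\|^2$. Its mean is

$$
-\sqrt n\,\mathbb E[m]\int_{H_n}p_\theta w\,d\mu.
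$$

By the choice of $Q_1$, this has norm at least $c\gamma$, with $c$ independent of $\gamma$ and $n$. Choose $\gamma$ large, and then $n_l>n_{l-1}$ large. With $H^{(l)}=H_{n_l}$ and $S_l=S_{l-1}\setminus H^{(l)}\in\mathcal G$, we obtain

$$
P^{\otimes n_l}_{\theta,S_l}\bigl(\sqrt{n_l}\,\|\check\theta_{n_l}-\theta\|>l\bigr)\ge1-1/l,
\qquad \mu(H^{(l)})<\mu(Q_l).
$$

The set $Q_l\setminus H^{(l)}$ is a finite union of dyadic cubes. Choose a dyadic cube $Q_{l+1}$ inside it with $0<\mu(Q_{l+1})\le1/(ln_l)$, and continue.

Let $S=\bigcap_lS_l$. Since $S_l\setminus S\subseteq Q_{l+1}$, the samples of size $n_l$ under $S_l$ and $S$ are within total variation distance $1/l$. Thus $\sqrt{n_l}\|\check\theta_{n_l}-\theta\|\to\infty$ in probability under $P_{\theta,S}$.

**Step 4: The limit region is admissible.** We have $\mu(S)\ge\mu(S_0)-\mu(Q_1)>0$. The cubes $Q_l$ have strictly increasing levels, and their closures shrink to a point $x_0$. Therefore

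$$
\partial S\subseteq\partial S_0\cup\{x_0\}\cup\bigcup_l\partial H^{(l)}.
$$

Fix $h\le1$. The point $x_0$ and the holes whose cubes $Q_l$ have side below $h$ have $h$-neighborhoods inside one ball of radius $(1+\sqrt d)h$. This ball has probability at most $ch^d\le c\omega(h)$. By Proposition 2(b), the remaining holes contribute at most

$$
c\,\omega(h)\sum_j\frac{2^{-jd}}{\omega_j}=c\,\omega(h)\sum_jb_j2^{-jd/2}.
$$

The last series converges because (2.1) fails. This proves part (i).

**Step 5: Proof of part (ii).** Take $\theta=0$, $S=\mathbb R^2$, and a cube $Q$ of level $\ell$ chosen as $Q_1$ was above. Put $\gamma_n=c_0/\sqrt{\log n}$ and $\epsilon_n=\gamma_n/\sqrt n$. Here $b_j=1$, so $R_\ell\le\log_2n$ for large $n$. For small $c_0$, Proposition 2(c) shows that (B.4) is bounded. As in Step 3 of Section B.4, all pairs $(\theta,S\setminus H)$ belong to one class $\mathcal P(C)$.

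Suppose (4.1) held uniformly on this class with remainder $o_{\mathrm P}(\gamma_n)$. Choose $\delta_n\to0$ so that the event $E_n$ on which the remainder at $(\theta,S)$ exceeds $\delta_n\gamma_n$ has probability tending to zero. Apply (B.5), and put $S_n=S\setminus H_n$. Under $P_{\theta,S_n}$, the expansions for both $S$ and $S_n$ then hold with remainder $o_{\mathrm P}(\gamma_n)$.

Since $I(\theta,S)-I(\theta,S_n)=O(\epsilon_n)$, it follows that

$$
\Delta_n(\theta,S)-\Delta_n(\theta,S_n)=-n^{-1/2}\sum_i\mathbf 1_{H_n}(X_i)\,m_i\,p_\theta(X_i)W_i=o_{\mathrm P}(\gamma_n).
$$

But this sum has mean of norm at least $c\gamma_n$ and total variance $O(\epsilon_n)=o(\gamma_n^2)$, which is a contradiction. ∎
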